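# A Sharp Computational Limit on Convexity Preserving Moreau Enhancement for Clipped Gaussian and Other One-Sided Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yata, Kume and Yamada extended generalized Moreau enhancement to non-quadratic data fidelity terms. Their design of the enhancement matrix $B$ uses the least curvature of each sample's loss, so clipped samples contribute nothing to it. We determine how far this design can be improved in the worst case, when convexity is required over the entire space. We treat a class of losses whose curvature vanishes on one side, including the clipped Gaussian, probit and log-link Poisson likelihoods. For these, their overall convexity condition forces $\mu B^*B\preceq\theta A^*A$, where $A$ is the measurement matrix, $\mu$ is the regularization weight and $\theta$ is an explicit constant of the loss. We prove that, for every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish two extremes: (i) the condition holds with $\mu B^*B=(1-\varepsilon)\theta A^*A$; (ii) the cost function with the $\ell_1$ seed is nonconvex for every nonzero $B$ and every $\mu\ge1$. Hence, unless $\mathrm P=\mathrm{NP}$, every polynomial-time design that guarantees convexity of this model at a given $\mu\ge1$ returns $B=\mathrm O$ on some matrices for which the condition permits nearly the full enhancement.

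**Index Terms:** generalized Moreau enhancement, overall convexity condition, non-quadratic data fidelity, declipping, hardness of approximation.

## I. Introduction

Suppose that a sparse signal $x^\star\in\mathbb R^n$ is observed through noisy or saturated versions of the entries of $Ax^\star$. Generalized Moreau enhancement (GME) [2], [3] reduces the bias of a convex regularizer by adding concavity that the data fidelity term can absorb. Yata, Kume and Yamada [1] extended it to smooth convex fidelity terms. We study the following case of their model.

**Problem 1 (GME model with a one-sided loss).** Let $A\in\mathbb R^{m\times n}$ have rows $a_1,\dots,a_m$, let $\mu>0$, and let $\varphi$ be a convex loss satisfying Assumption 1 in Section III. Design a matrix $B$ with $n$ columns such that

$$J(x):=\sum_{i=1}^m\varphi(\langle a_i,x\rangle)+\mu\Psi_B(x)\tag{1}$$

is convex over $\mathbb R^n$, where

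$$\Psi_B(x):=\|x\|_1-\min_{v\in\mathbb R^n}\Big[\|v\|_1+\tfrac12\|B(x-v)\|^2\Big].$$

(Note: $B=\mathrm O$ always works, but it gives the plain $\ell_1$ model.)

By [1, Proposition 1], $J$ is convex under the *overall convexity condition*

$$(\forall x\in\mathbb R^n)\quad H_A(x):=\sum_{i=1}^m\varphi''(\langle a_i,x\rangle)\,a_ia_i^*\ \succeq\ \mu B^*B.\tag{2}$$

The design in [1, Remark 2] meets (2) by replacing each second derivative with its infimum. For the likelihood of a clipped sample [5], that infimum is zero. This can be wasteful, because redundant measurements need not all lose their curvature at the same $x$. The extended version of [1] comments that a direct design from the overall convexity condition appears difficult [4, Remark 3(c)]. This leads to two questions.

- **(Q1)** How much more enhancement can (2) permit than the design of [1] provides?
- **(Q2)** How much of it can an efficient design guarantee, using (2) or any other criterion for the convexity of $J$?

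For (Q1), condition (2) never permits more than $\mu B^*B=\theta_\varphi A^*A$, with an explicit constant $\theta_\varphi$, and some matrices come arbitrarily close to this bound. For (Q2), with $\mu\ge1$ and $\mathrm P\ne\mathrm{NP}$, no polynomial-time design can guarantee even a nonzero $B$ on all such matrices. In this worst-case sense the design of [1] cannot be improved.

Section II collects notation and known facts. Section III states the upper bound (Proposition 1) and the hardness theorem (Theorem 1), together with the geometric result behind it (Theorem 2). Section IV applies them to declipping. The two theorems are proved in the appendices.

### Related works

For least squares, the condition corresponding to (2) is a single matrix inequality [2], [3], and $B$ can be constructed algebraically [7]. Zhang and Yamada [6] give weaker sufficient conditions for general fidelity terms, and [1], [4] show how to use curvature that is available only over a constraint set. Theorem 1 concerns the convexity of $J$ itself, so it applies to every sufficient condition. Remark 2 treats box constraints.

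The closest hardness result that we know is due to Froese, Grillo and Skutella [8]. They prove that injectivity of a ReLU layer $x\mapsto[Ax]_+$ is coNP-complete. By the injectivity criterion of [9], this shows that it is coNP-hard to decide whether (2) has a solution with $B^*B$ *positive definite*. That result exhibits one direction without curvature, so it does not exclude a singular nonzero $B$. It also does not quantify the curvature in the injective case. We obtain a spanning set of directions without curvature in one case, and nearly maximal curvature in every direction in the other. This also strengthens the theorem of [8] to an optimal gap (Corollary 2). Quantitative stability of ReLU layers and of clipping is studied in [10]. Recognizing convexity is known to be hard for quartic polynomials [11] and for signomials [12].

Our proof borrows three ideas:

- Large symmetric perturbations turn linear equations into halfspace constraints, as in the hardness of learning noisy halfspaces [13], [14].
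- Secret sharing makes local views independent of the witness, as in zero-knowledge proofs [15].
- Many local views are compared with one reference view, as in direct product testing [16].

The additional task here is to control matrix inequalities rather than fractions of satisfied constraints, with exactly vanishing curvature along a spanning set of directions.

## II. Preliminaries

### A. Notation

We write $[n]:=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $A^*$ the transpose, and $\preceq$ the semidefinite order. The identity and zero matrices are $\mathrm{Id}$ and $\mathrm O$. Tensor products carry the inner product in which products of standard basis vectors are orthonormal. An expectation over a finite list refers to the uniform distribution. Running times are polynomial for fixed $\varphi$ and $\varepsilon$.

A *formula* is a conjunction of clauses with exactly three literals each. It is *far* if every assignment violates at least $1/10$ of its clauses.

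### B. Selected tools in complexity theory

**Fact 1 (Håstad [17]).** For every language in NP there is a polynomial-time map that sends its members to satisfiable formulas and its nonmembers to far formulas.

**Fact 2 (See, e.g., [18]).** Given $\nu$, one can construct in time polynomial in $\nu$ a list of vectors in $\{\pm1\}^\nu$ such that the coordinates of a random member are uniform and 4-wise independent.

## III. Limits of the design of GME matrices

### A. Admissible matrices and an upper bound

**Assumption 1 (One-sided loss).** The function $\varphi:\mathbb R\to\mathbb R$ is convex and twice continuously differentiable, and $h:=\varphi''$ satisfies:

1. $c_h:=\sup_{t>0}t\,h(t)<\infty$;
2. $h>0$ on $(-\infty,0]$, and $h_-:=\lim_{t\to-\infty}h(t)$ exists in $(0,\infty]$.

Under this assumption, set

$$\theta_\varphi:=\min\{h(0),\,h_-/2\},\qquad \mathcal M(A):=\{M\succeq\mathrm O\mid(\forall x)\ M\preceq H_A(x)\}.$$

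Condition (2) says that $\mu B^*B\in\mathcal M(A)$. Since $\inf h=0$, the design of [1] gives $B=\mathrm O$.

**Example 1.** The clipped Gaussian likelihood with noise variance $s^2$ has $\theta_\varphi=1/(2s^2)$, and the probit likelihood has $\theta_\varphi=1/2$ (see Section IV). The log-link Poisson likelihood corresponds to $\varphi(t)=e^{-t}$ and $\theta_\varphi=1$, after changing the signs of the rows and dropping a linear term, which does not affect convexity.

Call $d\in\mathbb R^n$ a *flat direction* of $A$ if some $x$ satisfies $\langle a_i,x\rangle>0$ for every $i$ with $\langle a_i,d\rangle\neq0$.

**Proposition 1.** Under Assumption 1, the following hold.

(a) Every symmetric $M$ with $M\preceq H_A(x)$ for all $x$ satisfies $M\preceq\theta_\varphi A^*A$.

(b) $\mathcal M(A)=\{\mathrm O\}$ if and only if the flat directions span $\mathbb R^n$. For rational $A$, deciding this property is in NP.

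*Proof.* (a) Taking $x=0$ gives $M\preceq h(0)A^*A$. If $h_-<\infty$, choose $x$ orthogonal to no nonzero row. Then $\frac12(H_A(rx)+H_A(-rx))\to\frac{h_-}2A^*A$ as $r\to\infty$.

(b) If $d$ is flat with witness $x$, then $\langle d,H_A(rx)d\rangle\to0$ as $r\to\infty$. Hence $Md=0$ for every $M\in\mathcal M(A)$, which proves sufficiency.

Conversely, put $G_x:=\sum_{i:\langle a_i,x\rangle\le0}a_ia_i^*$. There are finitely many such matrices, and the union of their null spaces is the set of flat directions. A vector $u\ne0$ orthogonal to all flat directions therefore lies in the range of every $G_x$. Since $H_A(x)\succeq(\inf_{t\le0}h(t))\,G_x$ and the infimum is positive, a positive multiple of $uu^*$ lies in $\mathcal M(A)$.

A certificate of spanning consists of $n$ independent flat directions and their witnesses. The directions can be taken from rational bases of these null spaces, and the witnesses solve systems of linear inequalities. Both have polynomial size. ∎

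**Example 2.** If $A$ has the rows $a$ and $-a$ with $a\ne0$, then $\mathcal M(A)$ contains a positive multiple of $aa^*$, so the design of [1] loses something. For the rows $(1,0)$, $(0,1)$, $(-1,-1)$, both coordinate directions are flat and $\mathcal M(A)=\{\mathrm O\}$, although no $x\neq0$ satisfies $Ax\ge0$ entrywise. Thus the question is different from linear separability.

### B. Hardness between the two extremes

**Theorem 1 (Optimal gap).** Fix $\varphi$ satisfying Assumption 1 and $\varepsilon\in(0,1)$. There is a polynomial-time map from formulas $F$ to rational matrices $A$ of full column rank, with polynomially bounded numerators and denominators, such that the following hold.

(a) If $F$ is satisfiable, then $\mathcal M(A)=\{\mathrm O\}$. Moreover, $J$ in (1) is nonconvex for every $B\neq\mathrm O$ and every $\mu\ge1$.

(b) If $F$ is far, then $(1-\varepsilon)\theta_\varphi A^*A\in\mathcal M(A)$. In particular, for every $\mu>0$, $J$ is convex with $B=\sqrt{(1-\varepsilon)\theta_\varphi/\mu}\,A$.

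*Proof.* See Appendix B. ∎

By Fact 1, it is NP-hard to distinguish (a) from (b). By Proposition 1(a), the constant $\theta_\varphi$ in (b) cannot be replaced by a larger one.

**Corollary 1 (No efficient improvement).** Fix $\varphi$ and $\varepsilon$ as above, and fix $\mu\ge1$. Call a rational matrix $A$ *favorable* if it has full column rank and $(1-\varepsilon)\theta_\varphi A^*A\in\mathcal M(A)$.

(a) Deciding whether (2) has a nonzero solution $B$ is coNP-complete.

(b) Suppose that a polynomial-time algorithm maps every rational $A$ to a rational $B$ for which $J$ is convex. Unless $\mathrm P=\mathrm{NP}$, it returns $B=\mathrm O$ for infinitely many favorable $A$.

(c) Suppose that a sufficient condition for the convexity of $J$ has certificates, including $B$, of size polynomial in that of $A$, checkable in polynomial time. Unless $\mathrm{NP}=\mathrm{coNP}$, there are infinitely many favorable $A$ for which it certifies no nonzero $B$.

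*Proof.* Part (a) follows from Proposition 1(b), Theorem 1 and Fact 1. Suppose that (b) fails, and store the finitely many exceptions in a table. The algorithm then separates the two cases of Theorem 1, because it must return $\mathrm O$ in case (a). If (c) fails, then in the same way far formulas have short certificates that no satisfiable formula has. Fact 1 then gives $\mathrm{coNP}\subset\mathrm{NP}$. ∎

**Remark 1 (Scope).** Part (c) covers semidefinite and sum-of-squares criteria whenever their certificates have polynomial bit length. All these statements concern worst-case matrices with more rows than columns. They do not exclude better designs for random or structured $A$.

### C. Matrices with balanced pairs of rows

Theorem 1 follows from a statement that involves no loss function. Call a pair of vectors $(a^+,a^-)$ *balanced at* $x$ if

$$\max_\pm\langle a^\pm,x\rangle+2\min_\pm\langle a^\pm,x\rangle\le0.$$

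In that case the smaller value is nonpositive, and the other is at most twice as large in magnitude.

**Theorem 2.** Fix $\varepsilon\in(0,1)$. There is a polynomial-time map from formulas $F$ to lists of pairs $(a_j^+,a_j^-)$ of integer vectors with polynomially bounded entries. The matrix $A_0$ having all these vectors as rows has full column rank $n$, and the following hold.

(a) If $F$ is satisfiable, then for every $M\succeq\mathrm O$ there are $x\in\{0,\pm1\}^n$ and $d\in\mathbb R^n$ such that

$$\|d\|\le n,\qquad \langle d,Md\rangle\ge\|M\|/n,$$

and $\langle a,x\rangle=1$ for every row $a$ of $A_0$ with $\langle a,d\rangle\ne0$.

(b) If $F$ is far, then for all $x,d\in\mathbb R^n$,

$$\sum_{j\text{ balanced at }x}2\min_\pm\langle a_j^\pm,d\rangle^2\ \ge\ (1-\varepsilon)\|A_0d\|^2.\tag{3}$$

*Proof.* See Appendix A. ∎

**Corollary 2 (Optimal gap for ReLU layers).** Fix $\varepsilon\in(0,1)$. For integer matrices $A$ of full column rank, it is NP-hard to distinguish the case where $x\mapsto[Ax]_+$ is not injective from the case where

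$$(\forall x,x')\quad\|[Ax]_+-[Ax']_+\|\ge\tfrac{1-\varepsilon}2\|A(x-x')\|.$$

No nonzero $A$ satisfies this inequality with a constant above $1/2$.

*Proof.* Take $A=A_0$. If $F$ is satisfiable, use Theorem 2(a) with $M=\mathrm{Id}$. Then $d\neq0$, and the layer takes the same value at $-x$ and $-x+td$ for small $t$.

If $F$ is far, (3) at $-x$ gives $\sum_{a:\langle a,x\rangle\ge0}\langle a,d\rangle^2\ge\frac{1-\varepsilon}2\|Ad\|^2$ for all $x,d$. Integration along a segment gives

$$\langle[A(x+d)]_+-[Ax]_+,Ad\rangle\ge\tfrac{1-\varepsilon}2\|Ad\|^2,$$

and the Cauchy–Schwarz inequality finishes the argument. For the last claim, take $x'=-x$. ∎

## IV. Application to simultaneous declipping and denoising

Let $y$ be obtained by adding Gaussian noise of variance $s^2$ to $Ax^\star$ and clipping each entry to $[-\vartheta,\vartheta]$, where $\vartheta>0$. Let $A_{\rm u}$ collect the rows of the unclipped samples. Let $A_{\rm c}$ collect the rows of the clipped samples, each multiplied by the sign of its observation.

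In the likelihood of [5] used in [1], a clipped sample has the loss $\varphi(t)=-\log\Phi((t-\vartheta)/s)$ up to a constant, where $\Phi$ is the standard normal distribution function. The function $-(\log\Phi)''$ decreases from $1$ to $0$ [19], equals $2/\pi$ at the origin, and has a Gaussian tail at $+\infty$. Therefore Assumption 1 holds with

$$h_-=\frac1{s^2},\qquad h(0)\ge\frac2{\pi s^2},\qquad\theta_\varphi=\frac1{2s^2}.$$

The probit loss is the case $\vartheta=0$, $s=1$.

The Hessian of the whole fidelity term is $M_0+H_{A_{\rm c}}(x)$, where $M_0:=A_{\rm u}^*A_{\rm u}/s^2$. The design of [1] permits exactly $\mu B^*B\preceq M_0$. Call $M\succeq\mathrm O$ *admissible* if $M\preceq M_0+H_{A_{\rm c}}(x)$ for all $x$.

**Corollary 3 (A clipped sample is worth at most half of an unclipped one).**

(a) Every admissible $M$ satisfies $M\preceq M_0+A_{\rm c}^*A_{\rm c}/(2s^2)$.

(b) Fix $\varepsilon\in(0,1)$. Let $A_{\rm c}$ be the matrix of Theorem 1, and let $A_{\rm u}$ be any matrix with the same number of columns. If $F$ is satisfiable, the only admissible $M\succeq M_0$ is $M_0$. If $F$ is far, then $M_0+(1-\varepsilon)A_{\rm c}^*A_{\rm c}/(2s^2)$ is admissible.

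*Proof.* Apply Proposition 1(a) and Theorem 1 to $M-M_0$. ∎

So it is NP-hard to tell whether the clipped samples allow no enlargement of $M_0$ at all, or nearly the largest conceivable one.

In the experiment of [1] one has $A=\mathrm{Id}$. There all entries of $A_{\rm c}x$ can be sent to $+\infty$ together, so every admissible matrix satisfies $M\preceq M_0$. The design used in that experiment is thus optimal under the overall convexity condition, apart from its safety factor $0.99$.

**Remark 2 (Box constraints).** Requiring the inequality in (2) only for $x\in[-1,1]^n$ does not remove the difficulty. Take $A=WA_1$, with $A_1$ as in Appendix B and $W$ a positive integer. Theorem 1(b) is unaffected by this scaling.

If $F$ is satisfiable, the vector $x$ of Theorem 2(a) lies in the box. Every $M\succeq\mathrm O$ that is dominated by $H_A$ on the box therefore satisfies

$$\|M\|\le n^3\|A\|^2\sup_{t\ge W}h(t).$$

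For the clipped Gaussian loss, $h(t)\le e^{-t}$ for large $t$. Hence some $W=4n+O(1)$ gives $\|M\|\le2^{-n}\|A\|^2$.

## V. Conclusion

For one-sided losses, the overall convexity condition can permit an enhancement arbitrarily close to $\theta_\varphi A^*A$ where the design of [1] gives none. Yet it is NP-hard to distinguish such matrices from those for which every nonzero enhancement of the $\ell_1$ norm destroys convexity at every weight $\mu\ge1$. Unless $\mathrm P=\mathrm{NP}$, an efficient design with a guaranteed gain from clipped samples must use more about $A$ than the existence of that gain. Finding such designs for random or structured matrices is left open.

## Appendix A. Proof of Theorem 2

The formula is encoded by linear tests, and $k$ tests together form a *query*. Each query produces a family of pairs of rows, which is nearly balanced at $x$ unless $x$ passes its tests. Lemma 3 shows that compatible passed queries refer to the same proofs. Lemma 4 deduces that, for a far formula, the passed queries carry little of $\|A_0d\|^2$, whatever $d$ is.

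Put $\gamma:=362/363$, $\delta:=1/4000$ and $\eta:=\varepsilon/12$. Fix integers $k\ge2$ and $R\ge k$ with

$$2\gamma^k+k^2/R\le\eta.\tag{4}$$

### 1) Linear tests

We may assume that every variable occurs in $F$. By repeating all clauses equally often, we may also assume that their number $q$ is a perfect square. Truth values are $\pm1$, and $i(j,l)$ is the index of the $l$-th variable of clause $j$.

For $\omega\in\{\pm1\}^{3\times3}$, put $\mathrm{val}_l(\omega):=\omega_{l1}\omega_{l2}\omega_{l3}$. Let $\Omega_j$ be the set of $\omega$ for which the three values $\mathrm{val}_l(\omega)$ satisfy clause $j$. It has $7\cdot4^3=448$ elements.

A *position* $u$ is a clause together with one of the nine entries of $\omega$, and $\omega_u$ denotes that entry. The number of positions, $N=9q$, is a perfect square.

A *proof* $\pi$ is a real vector consisting of a number $\chi_i$ for each variable and a table $p_j\in\mathbb R^{\Omega_j}$ for each clause. For a position $u$ of clause $j$ and $\alpha\in\{\pm1\}$, the *test* $(u,\alpha)$ consists of the following 228 equations:

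- (T1) $\sum_\omega p_j(\omega)=1$;
- (T2) $\sum_\omega p_j(\omega)\,\mathrm{val}_l(\omega)=\chi_{i(j,l)}$ for $l=1,2,3$;
- (T3) $p_j(\omega)=0$ for the 224 elements $\omega\in\Omega_j$ with $\omega_u\ne\alpha$.

Let $S(\pi)$ be the set of tests whose equations all hold with error at most $10^{-3}$.

**Lemma 1.**

(a) For all $\pi$ and $u$, the set $S(\pi)$ contains at most one of $(u,1)$ and $(u,-1)$.

(b) If $F$ is far, then for every $\pi$ it contains neither of them for at least $N/90$ positions.

(c) If $F$ is satisfiable, there is a random $\rho\in\{\pm1\}^N$ with $\mathbb E\rho=0$ and $\mathbb E\rho\rho^*=\mathrm{Id}$ with the following property. For each value of $\rho$, some proof $\pi_\rho$ with entries in $\{0,\pm1\}$ satisfies every test $(u,\rho_u)$ exactly.

*Proof.* (a) Otherwise (T3) gives $|\sum_\omega p_j(\omega)|\le0.448$, which contradicts (T1).

(b) Suppose that each of the nine positions of clause $j$ has a test in $S(\pi)$, and collect the nine signs in $\omega^\circ$. Then $|p_j(\omega)|\le10^{-3}$ for every $\omega\ne\omega^\circ$. By (T1), $\omega^\circ\in\Omega_j$ and $p_j(\omega^\circ)\ge0.552$. By (T2),

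$$\mathrm{val}_l(\omega^\circ)\,\chi_{i(j,l)}\ge0.552-0.447-0.001>0.$$

So the assignment $\mathrm{sign}(\chi)$, with $\mathrm{sign}(0):=1$, satisfies clause $j$. This assignment violates at least $q/10=N/90$ clauses.

(c) Let $\chi$ be a satisfying assignment. Independently for each $(j,l)$, draw three signs uniformly subject to their product being $\chi_{i(j,l)}$. The resulting $N$ signs are uniform and pairwise independent. Let $p_j$ be the point mass at the nine signs of clause $j$. ∎

Let $V:=\mathbb R^{N+1}$, with standard basis $e_0$ and $(e_u)_u$. Associate with each test the integer vector

$$b_{u,\alpha}:=e_0+\alpha\sqrt N\,e_u.$$

For a uniformly random test,

$$\mathbb E\,b_{u,\alpha}b_{u,\alpha}^*=\mathrm{Id}.\tag{5}$$

**Lemma 2.** If $F$ is far, then $Q_\pi:=\mathbb E[\mathbf 1_{(u,\alpha)\in S(\pi)}\,b_{u,\alpha}b_{u,\alpha}^*]\preceq\gamma\,\mathrm{Id}$ for every $\pi$.

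*Proof.* Fix $v\in V$. By (5), $\|v\|^2=s_{\rm in}+s_{\rm out}$, where the two terms are the contributions to $\mathbb E\langle b_{u,\alpha},v\rangle^2$ of the tests inside and outside $S(\pi)$.

A position with both tests outside contributes at least $v_0^2/N$. So $s_{\rm out}\ge v_0^2/90$ by Lemma 1(b). Since $b_{u,\alpha}=2e_0-b_{u,-\alpha}$,

$$\langle b_{u,\alpha},v\rangle^2\le8v_0^2+2\langle b_{u,-\alpha},v\rangle^2.$$

Summing over $S(\pi)$ and using Lemma 1(a) gives $s_{\rm in}\le4v_0^2+2s_{\rm out}\le362\,s_{\rm out}$. ∎

### 2) Queries and their consistency

Let $Z$ be the space of vectors $z=(z_0,\pi^1,\dots,\pi^R)$, where $z_0\in\mathbb R$ and each $\pi^r$ is a proof. The ambient space is

$$\mathbb R^n:=V^{\otimes R}\otimes Z.$$

A *query* $g$ consists of a $k$-element set $T(g)\subset[R]$ and a test $g_r$ for each $r\in T(g)$. For a uniformly random query, $T(g)$ is uniform, and given $T(g)$ the tests are independent and uniform.

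Let $\Gamma_g:\mathbb R^n\to V^{\otimes(R-k)}\otimes Z$ contract the $r$-th factor with $b_{g_r}$ for each $r\in T(g)$. Decompose

$$\Gamma_gx=e_0^{\otimes(R-k)}\otimes z_g(x)+\Delta_gx,\qquad\Delta_gx\perp e_0^{\otimes(R-k)}\otimes Z.$$

Let $c_g(x)$ be the $z_0$-coordinate of $z_g(x)$.

Let $D_g:Z\to\mathbb R^{228k}$ list the residuals of the equations of $g_r$ on $\pi^r$, for $r\in T(g)$, with the constant $1$ in (T1) replaced by $z_0$. Each row of $D_g$ has at most 449 nonzero entries, all equal to $\pm1$, so its norm is below 22. Put

$$K:=33(N+1)^k,\qquad C_gx:=\big(D_gz_g(x),\,K\Delta_gx\big)\in\mathbb R^\nu.$$

The dimension $\nu$ does not depend on $g$. Call $g$ *active at* $x$ if

$$c_g(x)>0\quad\text{and}\quad\|C_gx\|\le\delta\,c_g(x).$$

**Lemma 3.** Let $g$ be active at $x$, and let $\pi^1,\dots,\pi^R$ be the proofs contained in $z_g(x)/c_g(x)$. Suppose that $g'$ is active at $x$ and that $g'_r=g_r$ for all $r\in T(g)\cap T(g')$. Then $g'_r\in S(\pi^r)$ for all $r\in T(g')$.

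*Proof.* Write $c:=c_g(x)$ and $c':=c_{g'}(x)$. Define $\bar z\in Z$ by contracting each factor of $x$ in $T(g)\cup T(g')$ with the vector of its test, and every other $V$-factor with $e_0$. This is well defined because the two queries agree on their overlap.

Since $\langle b_{u,\alpha},e_0\rangle=1$ and $\|b_{u,\alpha}\|^2=N+1$,

$$\|\bar z-z_g(x)\|\le(N+1)^{k/2}\|\Delta_gx\|\le\delta c/33.$$

The same holds for $g'$, so $\|z_g(x)-z_{g'}(x)\|\le\delta(c+c')/33$. Comparing $z_0$-coordinates gives $c'\le2c$, and hence $\|z_g(x)-z_{g'}(x)\|\le\delta c/11$.

Every entry of $D_{g'}z_g(x)$ therefore has magnitude at most

$$\delta c'+22\,\delta c/11\le4\delta c=10^{-3}c.$$

Dividing by $c$ proves the claim. ∎

### 3) Active queries carry little weight

**Lemma 4.** Let $\sigma\ge1$ and $\mathfrak m_g(d):=c_g(d)^2+\sigma^2\|C_gd\|^2$. Then $\mathbb E\,\mathfrak m_g(d)>0$ for $d\ne0$. If $F$ is far, then for all $x$ and $d$,

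$$\mathbb E\big[\mathbf 1_{g\text{ active at }x}\,\mathfrak m_g(d)\big]\le6\eta\,\mathbb E\,\mathfrak m_g(d).$$

*Proof.* Write $d=e_0^{\otimes R}\otimes z+d'$ with $d'\perp e_0^{\otimes R}\otimes Z$. Define the nonnegative quadratic form $\ell_g(z):=z_0^2+\sigma^2\|D_gz\|^2$ on $Z$. Then

$$\mathfrak m_g(d)=\ell_g\big(z+z_g(d')\big)+\sigma^2K^2\|\Delta_gd'\|^2.\tag{6}$$

Put $\mathcal E_0:=\mathbb E\,\ell_g(z)$ and $\mathcal E_1:=\sigma^2K^2\|d'\|^2$.

*Step 1: total weight.* Let $P_T$ be the orthogonal projection onto the span of the basis tensors that have $e_0$ in every $V$-factor outside $T$. By (5),

$$\mathbb E\big[\|\Gamma_gd'\|^2\mid T(g)=T\big]=\|d'\|^2,\qquad \mathbb E\big[\|z_g(d')\|^2\mid T(g)=T\big]=\|P_Td'\|^2.\tag{7}$$

Each basis tensor occurring in $d'$ has some $V$-factor different from $e_0$. It is therefore kept by $P_{T(g)}$ with probability at most $k/R\le\eta$. Hence

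$$\mathbb E\|z_g(d')\|^2\le\eta\|d'\|^2,\qquad\mathbb E\|\Delta_gd'\|^2\ge(1-\eta)\|d'\|^2.$$

For every $z'\in Z$ we have $\ell_g(z')\le(1+228\cdot449\,k\sigma^2)\|z'\|^2\le\sigma^2K^2\|z'\|^2$. Thus

$$\mathbb E\,\ell_g(z_g(d'))\le\eta\,\mathcal E_1.\tag{8}$$

Using $\ell_g(z+z')\ge\frac12\ell_g(z)-\ell_g(z')$ in (6), we obtain

$$\mathbb E\,\mathfrak m_g(d)\ge\tfrac12\mathcal E_0+(1-2\eta)\mathcal E_1\ge\tfrac12(\mathcal E_0+\mathcal E_1).\tag{9}$$

If $\mathcal E_0=0$, then $z_0=0$. Next, (T3) for both signs forces all tables to vanish, and (T2) forces all $\chi_i$ to vanish. So (9) is positive for $d\ne0$.

Now let $F$ be far. We may assume that some query $g^\circ$ is active at $x$. Let $\pi^1,\dots,\pi^R$ be its proofs, as in Lemma 3.

*Step 2: the second term of (6).* The set $T(g)$ meets $T(g^\circ)$ with probability at most $k^2/R$. For such a set, (7) bounds the conditional mean of $\|\Delta_gd'\|^2$ by $\|d'\|^2$.

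If $T$ is disjoint from $T(g^\circ)$, Lemma 3 shows that an active $g$ with $T(g)=T$ has $g_r\in S(\pi^r)$ for all $r\in T$. Since $\|\Delta_gd'\|\le\|\Gamma_gd'\|$, Lemma 2 gives

$$\mathbb E\big[\mathbf 1_{\rm active}\|\Delta_gd'\|^2\mid T(g)=T\big]\le\Big\langle d',\Big(\bigotimes_{r\in T}Q_{\pi^r}\otimes\mathrm{Id}\Big)d'\Big\rangle\le\gamma^k\|d'\|^2.$$

Here $Q_{\pi^r}$ acts on the $r$-th factor. By (4),

$$\sigma^2K^2\,\mathbb E\big[\mathbf 1_{\rm active}\|\Delta_gd'\|^2\big]\le\eta\,\mathcal E_1.\tag{10}$$

*Step 3: the form $\ell_g(z)$.* The same case distinction and Lemma 1(a) give

$$\Pr(\text{active})\le k^2/R+2^{-k}\le\eta.$$

We also need this bound conditionally. Fix $r$ and a test $(u,\alpha)$, and condition on the event that $r\in T(g)$ and $g_r=(u,\alpha)$. If no active query belongs to this event, the conditional probability of being active is zero.

Otherwise choose an active query $g^\bullet$ in the event. Conditionally, $T(g)\cap T(g^\bullet)\ne\{r\}$ has probability at most $(k-1)^2/(R-1)\le k^2/R$. When the intersection is $\{r\}$, Lemma 3 applies to $g^\bullet$ and $g$. By Lemma 1(a), it confines each of the other $k-1$ tests of an active $g$ to a fixed set of probability at most $1/2$. Therefore

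$$\Pr\big(\text{active}\mid r\in T(g),\ g_r=(u,\alpha)\big)\le k^2/R+2^{-(k-1)}\le\eta.$$

The form $\ell_g(z)$ equals $z_0^2$ plus a sum, over $r\in T(g)$, of nonnegative terms that depend on $g$ only through $(r,g_r)$. The two probability bounds thus yield

$$\mathbb E\big[\mathbf 1_{\rm active}\,\ell_g(z)\big]\le\eta\,\mathcal E_0.\tag{11}$$

*Step 4: combination.* Use $\ell_g(z+z')\le2\ell_g(z)+2\ell_g(z')$ in (6). By (8), (10) and (11), the active weight is at most $2\eta\mathcal E_0+3\eta\mathcal E_1$. Comparison with (9) finishes the proof. ∎

### 4) Symmetric perturbations

**Lemma 5.** One can construct, in time polynomial in $\nu$, a list of vectors $\xi\in\mathbb Z^\nu$ with entries bounded in terms of $\varepsilon$ alone and with $\mathbb E\,\xi\xi^*=\sigma^2\mathrm{Id}$ for some $\sigma\ge1$, such that the following holds. Let $\tau\in\mathbb R$ and $w\in\mathbb R^\nu$ satisfy $\tau\le0$ or $\|w\|>\delta\tau$. Then for all $\tau'\in\mathbb R$ and $w'\in\mathbb R^\nu$,

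$$\mathbb E\Big[\mathbf 1_{|\langle\xi,w\rangle|\ge3\tau}\,\big(|\tau'|-|\langle\xi,w'\rangle|\big)^2\Big]\ge\Big(1-\frac\varepsilon2\Big)\big(\tau'^2+\sigma^2\|w'\|^2\big).$$

*Proof.* Let $L$ be an integer to be chosen, and put $\kappa_0:=12/\delta$. Draw the following independently:

- vectors $\zeta_1,\dots,\zeta_L$ from the list in Fact 2;
- integers $t_1,\dots,t_L$ uniformly from $[L]$;
- a factor $\kappa$, equal to $L\kappa_0$ with probability $1/L$ and to $\kappa_0$ otherwise.

Put $\xi':=\sum_lt_l\zeta_l$ and $\xi:=\kappa\xi'$. For fixed $L$, this is the uniform distribution on a list of polynomial length. We have $\mathbb E\,\xi'\xi'^*=\sigma'^2\mathrm{Id}$ with $\sigma'^2\ge L^3/3$, and $\sigma^2=\sigma'^2\,\mathbb E\kappa^2$. By 4-wise independence,

$$\mathbb E\langle\xi',w'\rangle^4\le3L^6\|w'\|^4\le27\sigma'^4\|w'\|^4.\tag{12}$$

Suppose first that $\tau>0$, so that $w\ne0$. By the Paley–Zygmund inequality, each $\zeta_l$ satisfies $|\langle\zeta_l,w\rangle|\ge\|w\|/2$ with probability at least $3/16$. Take the first such $l$, if there is one, and condition on all $\zeta$'s and on the other $t$'s. At most one value of $t_l$ then gives $|\langle\xi',w\rangle|<\|w\|/4$. So the event $\mathcal B:=\{|\langle\xi',w\rangle|<\|w\|/4\}$ has probability at most

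$$\beta:=(13/16)^L+1/L.$$

Outside $\mathcal B$ we have $|\langle\xi,w\rangle|\ge\kappa_0\|w\|/4\ge3\tau$. If $\tau\le0$, the inequality $|\langle\xi,w\rangle|\ge3\tau$ always holds, and we take $\mathcal B:=\emptyset$.

Put $\mathcal E:=\tau'^2+\sigma^2\|w'\|^2$. The event $\mathcal B$ is independent of $\kappa$. By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\big[\mathbf 1_{\mathcal B}(\tau'^2+\langle\xi,w'\rangle^2)\big]\le\sqrt{27\beta}\,\mathcal E.$$

Also $\mathbb E\kappa\le2\kappa_0$ and $\mathbb E\kappa^2\ge L\kappa_0^2$, so

$$2|\tau'|\,\mathbb E|\langle\xi,w'\rangle|\le\frac4{\sqrt L}\,|\tau'|\,\sigma\|w'\|\le\frac2{\sqrt L}\,\mathcal E.$$

Expanding the square shows that the expectation in the lemma is at least $(1-\sqrt{27\beta}-2/\sqrt L)\,\mathcal E$. It remains to choose $L$ large in terms of $\varepsilon$. ∎

### 5) The rows

For each query $g$ and each $\xi$ in the list of Lemma 5, define a pair by

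$$\langle a^\pm_{g,\xi},x\rangle:=c_g(x)\pm\langle\xi,C_gx\rangle.$$

Since $k$, $R$ and $L$ are constants, the dimension, the number $P$ of pairs and the integer entries are polynomially bounded. The list is computable in polynomial time. Moreover,

$$\|A_0d\|^2=2P\,\mathbb E\,\mathfrak m_g(d),$$

so $A_0$ has full column rank by Lemma 4.

*Proof of (b).* A pair is balanced at $x$ exactly when $|\langle\xi,C_gx\rangle|\ge3c_g(x)$. Also,

$$\min_\pm\langle a^\pm_{g,\xi},d\rangle^2=\big(|c_g(d)|-|\langle\xi,C_gd\rangle|\big)^2.$$

Apply Lemma 5 to each inactive query, and then apply Lemma 4. The left side of (3) is at least

$$2P\Big(1-\frac\varepsilon2\Big)(1-6\eta)\,\mathbb E\,\mathfrak m_g(d)\ge(1-\varepsilon)\|A_0d\|^2.$$

*Proof of (a).* Let $\rho^1,\dots,\rho^R$ be independent copies of the random vector in Lemma 1(c). Let $e$ be an independent, uniformly random standard basis vector of $Z$. With $w(\rho):=\sqrt N\,e_0+\sum_u\rho_ue_u$, put

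$$d:=w(\rho^1)\otimes\dots\otimes w(\rho^R)\otimes e,\qquad x:=e_0^{\otimes R}\otimes(1,\pi_{\rho^1},\dots,\pi_{\rho^R}).$$

Then $x\in\{0,\pm1\}^n$ and $\|d\|^2=(2N)^R\le n^2$.

Since $\mathbb E\,w(\rho)w(\rho)^*=\mathrm{diag}(N,1,\dots,1)\succeq\mathrm{Id}$, we have $\mathbb E\,dd^*\succeq\mathrm{Id}/n$. Some outcome therefore satisfies $\langle d,Md\rangle\ge\mathrm{tr}(M)/n\ge\|M\|/n$.

Fix this outcome, and suppose that $\langle a^\pm_{g,\xi},d\rangle\ne0$. The row factors through $\Gamma_g$, so $\Gamma_gd\ne0$. Since $\langle b_{u,\alpha},w(\rho)\rangle=\sqrt N(1+\alpha\rho_u)$, each test $g_r=(u,\alpha)$ of $g$ has $\alpha=\rho^r_u$. The proof $\pi_{\rho^r}$ satisfies that test exactly, so $D_gz_g(x)=0$. We also have $\Delta_gx=0$ and $c_g(x)=1$. Hence $\langle a^\pm_{g,\xi},x\rangle=1$. ∎

## Appendix B. Proof of Theorem 1

Write $\theta:=\theta_\varphi$ and $\varepsilon':=\varepsilon/3$. Let $A_0$ be given by Theorem 2 with parameter $\varepsilon'$. Since $h(0)\ge\theta$ and $h_-\ge2\theta$, there are $0<t_0<t_1$ such that

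$$h\ge(1-\varepsilon')\theta\ \text{ on }[-2t_0,2t_0],\qquad h\ge2(1-\varepsilon')\theta\ \text{ on }(-\infty,-t_1].\tag{13}$$

Fix an integer $I\ge(1+\log_2(t_1/t_0))/\varepsilon'$. Form $A_1$ by taking, for each row $a$ of $A_0$ and each $i=0,\dots,I-1$, exactly $4^{I-1-i}$ copies of $2^ia$. Then

$$A_1^*A_1=I\,4^{I-1}A_0^*A_0.$$

Finally, put

$$A:=A_1/W,\qquad W:=1+\lceil c_h\rceil\,n^4\,\mathrm{tr}(A_1^*A_1).$$

This matrix has the size and rank claimed in the theorem.

*Proof of (b).* Let a pair be balanced at $x$, with values $t'\le t$. Then $t'\le0$ and $|t|\le2|t'|$. By (13) and $h\ge0$,

$$h(2^it)+h(2^it')\ge2(1-\varepsilon')\theta$$

unless $2^i|t'|\in(t_0,t_1)$. This exception occurs for at most $\varepsilon'I$ values of $i$. Consequently, by (3),

$$\begin{aligned}\langle d,H_{A_1}(x)d\rangle&=4^{I-1}\sum_j\sum_\pm\sum_{i=0}^{I-1}h\big(2^i\langle a_j^\pm,x\rangle\big)\langle a_j^\pm,d\rangle^2\\&\ge I\,4^{I-1}(1-\varepsilon')^2\,\theta\sum_{j\text{ balanced at }x}2\min_\pm\langle a_j^\pm,d\rangle^2\\&\ge(1-\varepsilon')^3\theta\,\|A_1d\|^2\ \ge\ (1-\varepsilon)\theta\,\|A_1d\|^2.\end{aligned}$$

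Since $H_A(x)=W^{-2}H_{A_1}(x/W)$, the same bound holds for $A$, and indeed for every positive multiple of $A_1$. The convexity of $J$ follows from (2).

*Proof of (a).* Let $M\succeq\mathrm O$ have norm $\lambda>0$, and take $x,d$ from Theorem 2(a). For $r>0$, every row $a$ of $A$ with $\langle a,d\rangle\ne0$ satisfies $\langle a,rx\rangle\ge r/W$. Therefore

$$\langle d,H_A(rx)d\rangle\le\frac{c_hW}{r}\|Ad\|^2\le\frac{c_h\,n^2\|A_1\|^2}{rW},\qquad\langle d,Md\rangle\ge\frac\lambda n.\tag{14}$$

Letting $r\to\infty$ shows that $M\notin\mathcal M(A)$. Thus $\mathcal M(A)=\{\mathrm O\}$.

Now let $\mu\ge1$, $B\ne\mathrm O$ and $M:=\mu B^*B$, and suppose that $J$ is convex. If $\|x'\|\le\mu/\lambda$, then $\|B^*Bx'\|_\infty\le1$, so $v=0$ attains the minimum in the definition of $\Psi_B(x')$. On this ball,

$$J(x')=\sum_i\varphi(\langle a_i,x'\rangle)-\tfrac12\langle x',Mx'\rangle+\mu\|x'\|_1.$$

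The last term is linear on each open orthant. Convexity thus gives $H_A(x')\succeq M$ on a dense subset of the ball, and by continuity on the whole closed ball.

The point $rx$ with $r:=\mu/(\lambda\sqrt n)$ lies in this ball. Hence (14) gives

$$\frac\lambda n\le\frac{c_h\,n^{5/2}\|A_1\|^2\lambda}{\mu W},\qquad\text{that is,}\qquad\mu W\le c_h\,n^{7/2}\|A_1\|^2.$$

This contradicts $\mu\ge1$ and the choice of $W$. ∎
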